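# Identifiability of products of low-rank experts via likelihood equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hadamard decomposition writes a matrix as an entrywise product of low-rank matrices. It is the product of experts model for two categorical variables, and it is used to compress and fine-tune neural networks. We determine its dimension and its generic identifiability for all matrix sizes, all ranks, and any number of factors. The model always has the dimension predicted by counting parameters. This gives the generic Hadamard rank of matrices, answering a question of Friedenberg, Oneto and Williams. A general product determines its factors among complex decompositions, up to rescaling and reordering, if and only if the parameter count is strictly below the number of entries. For two $n\times n$ factors of equal rank, this allows ranks up to about $0.29n$. We realize the factors as critical points of a single likelihood function, and we separate the critical points by a rank-one perturbation of the data.

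**MSC classes.** 14M12, 14N07, 15A23, 62R01, 68Q32.

## 1 Introduction

Many models in machine learning describe a complicated object as a combination of simple parts. The parts can be interpreted only if the object determines them. We study this question for *products of low-rank experts*, which combine two familiar models.

The *aspect model* [Hof99] describes two categorical variables, with $p$ and $q$ states, that are independent given a latent variable with $r$ states. Their joint distribution is a $p\times q$ matrix $P=UV^\top$ of rank at most $r$. A *product of experts* [Hin02] multiplies several distributions and renormalizes, so that each expert can impose its own constraint on the data. When the experts are aspect models, the result is
$$M=P_1\circ\cdots\circ P_m,\qquad \operatorname{rank}P_j\le r_j, \tag{1}$$
where $\circ$ is the entrywise, or Hadamard, product.

For positive factorizations, (1) is a restricted Boltzmann machine with two categorical visible units and $m$ categorical hidden units [MM15]. With real factors it is used in data mining [CGM24], in federated learning [HYO22], and in the fine-tuning of generative models [YHG+24]. Its appeal is that the ranks multiply while the numbers of parameters add. This also makes it hard to analyze, since $M$ can have full rank even when the $r_j$ are small.

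**The setup.** Fix $p,q\ge2$ and ranks $1\le r_j\le\min(p,q)$. Let $Y\subset\mathbb C^{p\times q}$ be the Zariski closure of the set of matrices (1). A property holds for a *general* point of an irreducible variety if it holds outside a proper subvariety.

**Remark 1.1** (Unavoidable ambiguities). Let $B_1,\dots,B_m$ be rank-one matrices whose Hadamard product is the all-ones matrix. Replacing each $P_j$ by $B_j\circ P_j$ rescales its rows and columns, and it changes neither its rank nor $M$. We can also permute factors of equal rank. We call a decomposition *unique* if every other decomposition with the same rank bounds arises from it by these operations.

Up to rescaling, a matrix of rank $r$ has $d(r)$ degrees of freedom and an arbitrary matrix has $N$, where
$$d(r)=(r-1)(p+q-r-1),\qquad N=(p-1)(q-1).$$

**Problem 1.2.** Find the dimension of $Y$, and decide when the decomposition (1) is unique for general $P_1,\dots,P_m$.

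**Main results.** Our first result says that rescaling is the only source of lost dimension.

**Theorem 1.3.** For all $p,q,m$ and $r_1,\dots,r_m$,
$$\dim Y=p+q-1+\min\Big\{N,\ \sum_{j=1}^m d(r_j)\Big\}.$$

**Corollary 1.4.** Let $2\le r\le\min(p,q)$. The least number of matrices of rank at most $r$ whose Hadamard product is a general complex $p\times q$ matrix is
$$\left\lceil\frac{(p-1)(q-1)}{(r-1)(p+q-r-1)}\right\rceil .$$

This number is the generic $r$-th Hadamard rank. Friedenberg, Oneto and Williams asked for it and computed it in small cases [FOW17]. Our main result is the exact threshold for identifiability.

**Theorem 1.5.** Let $m\ge2$ and let all $r_j\ge2$. For general $P_1,\dots,P_m$, the decomposition (1) is unique among complex decompositions if and only if
$$\sum_{j=1}^m d(r_j)<N. \tag{2}$$

A nonzero polynomial vanishes on a null set of real points. Hence we obtain the following statement for real models, including probabilistic ones.

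**Corollary 1.6.** Assume (2). Let $P_j=U_jV_j^\top$, where the entries of all $U_j\in\mathbb R^{p\times r_j}$ and $V_j\in\mathbb R^{q\times r_j}$ have a joint density. With probability one, $M$ determines $P_1,\dots,P_m$ up to the operations in Remark 1.1.

For two experts, (2) reads
$$(p-r_1-r_2+1)(q-r_1-r_2+1)>2(r_1-1)(r_2-1).$$
For $p=q=n$ and $r_1=r_2=r$, this is $r-1<(n-1)/(2+\sqrt2)$. By contrast, the bound $\operatorname{rank}M\le r^2$ gives no information once $r\ge\sqrt n$.

**Related work.** Cueto, Morton and Sturmfels described restricted Boltzmann machines as Hadamard products of secant varieties [CMS10]. Montúfar and Morton proved that binary machines have the expected dimension, by comparing them with mixture models [MM17]. Antolini, Montúfar and Oneto gave a lower bound of this kind for secant varieties of toric varieties [AMO25]. For matrices, the comparison is with a single matrix of rank $1+\sum_j(r_j-1)$. Under (2), it falls short of Theorem 1.3 by $2\sum_{j<l}(r_j-1)(r_l-1)$.

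The closest uniqueness result is due to Oneto and Vannieuwenhoven [OV23]. They treat Hadamard products of tensors by applying Kruskal's criterion to the expanded sum of rank-one terms. This needs at least three modes, because rank decompositions of matrices are not unique. Gordon et al. prove local identifiability for products of binary experts with exchangeable observables [GKM+23]. To our knowledge, no identifiability threshold was known for (1).

We use several established ideas.

- Two decompositions of a general point share a tangent space. This is the basis of the Terracini approach to tensor identifiability [CO12].
- Proposition 2.2 is a classical residue argument, as in Ax's work on Schanuel's conjectures [Ax71]. Rational subspaces control a similar dimension problem in [DRY20].
- Likelihood equations for low-rank matrices were studied in [HRS14, DR14], and those for linear spaces in [Var95].
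- Sending part of the data to zero, and sorting the critical points into regular and singular ones, is the soft limit of [CUZ20, ABF+23].
- The use of doubly transitive Galois groups to exclude relations among conjugates is classical, see [Gir99].
- Our row deletion argument in Section 4.3 is analogous to one for global rigidity [Tan15].

**Outline.** Section 2 couples the experts through one likelihood function and proves Theorem 1.3. Section 3 studies a single row of the decomposition. Section 4 proves Theorem 1.5, and Section 5 lists open problems.

## 2 Coupled likelihood equations

Quotients and powers of vectors and matrices are entrywise. Orthogonality refers to the standard bilinear pairing $\langle\cdot,\cdot\rangle$. For a derivation $\partial$, we write $\partial\log P=(\partial P)/P$.

We also use points with coordinates in algebraically closed extensions of $\mathbb C$. Such a point of an irreducible complex variety is *generic* if it lies on no proper subvariety defined over $\mathbb C$. Equivalently, the transcendence degree of its coordinates is the dimension of the variety. A constructible property holds at a generic point if and only if it holds at a general complex point.

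### 2.1 Critical points

Let $X_r$ be the set of $p\times q$ matrices of rank exactly $r$ with no zero entry. It is smooth and irreducible, of dimension $p+q-1+d(r)$. The group $X_1$ acts on it by rescaling. Each orbit contains exactly one *normalized* matrix, meaning one whose first row and first column are all ones. Normalization commutes with Hadamard products.

Define
$$A=\{x\mathbf 1^\top+\mathbf 1y^\top\},\qquad E=A^\perp .$$
Thus $E$ is the $N$-dimensional space of matrices with zero row and column sums. For $P\in X_r$, let
$$T_P=\{\dot P/P:\ \dot P\text{ is tangent to }X_r\text{ at }P\}.$$
This space contains $A$ and is unchanged when $P$ is rescaled. The quotient $T_P/A$ has dimension $d(r)$.

**Definition 2.1.** A matrix $P\in X_r$ is *critical* for $\mu\in E$ if $\mu\perp T_P$.

In other words, $P$ is a critical point on $X_r$ of the log-likelihood $\sum\mu_{ia}\log P_{ia}$, with signed data $\mu$. By the usual description of the normal space to $X_r$, this means
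$$P^\top Q=0\quad\text{and}\quad PQ^\top=0,\qquad\text{where } Q=\mu/P. \tag{3}$$

**Proposition 2.2.** Let $F\subset(\mathbb C^*)^{p\times q}$ be an irreducible variety. The space
$$L_F=\{\lambda:\ \langle\lambda,d\log M\rangle=0\text{ on }F\}$$
is spanned by integer matrices, and $\dim L_F\le pq-\dim F$.

*Proof.* The bound holds because $L_F$ annihilates a space of dimension $\dim F$. Write $\lambda\in L_F$ as $\sum_lc_l\lambda_l$, with integer matrices $\lambda_l$ and numbers $c_l$ that are linearly independent over $\mathbb Q$. Let $g_l$ be the monomial with exponent $\lambda_l$. Then $\sum_lc_l\,dg_l/g_l=0$ on $F$.

The residue along a prime divisor of a smooth projective model of $F$ gives $\sum_lc_l\operatorname{ord}(g_l)=0$. Hence every $\operatorname{ord}(g_l)$ vanishes. So each $g_l$ is constant on $F$, and $\lambda_l\in L_F$. ∎

### 2.2 Coupling experts

For $\mathbf P=(P_1,\dots,P_m)\in\prod_jX_{r_j}$, put $W(\mathbf P)=\sum_jT_{P_j}$. This is the image of the logarithmic differential of (1). Let $\mathcal U$ be the dense open set on which $\dim W(\mathbf P)=\dim Y$. Consider the vector bundle
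$$\Lambda=\{(\mathbf P,\mu):\ \mathbf P\in\mathcal U,\ \mu\perp W(\mathbf P)\}.$$
At a point of $\Lambda$, all experts are critical for the same data. We show that these data are unconstrained.

**Proposition 2.3.** If $\dim Y<pq$, the projection $\Lambda\to E$ is dominant.

*Proof.* Let $D\ne\{0\}$ be the closure of the image. Let $C\subset(\mathbb C^*)^{p\times q}\times E$ be the closure of the set of pairs $(M,\mu)$ coming from $\Lambda$. Both varieties are irreducible, and
$$\dim C\ge\dim Y+(pq-\dim Y)=pq.$$
The form $\langle\mu,d\log M\rangle$ vanishes on $\Lambda$, hence on the smooth locus of $C$.

For general $\mu\in D$, the fiber of $C\to D$ has a component $F$ that meets this smooth locus and has dimension at least $pq-\dim D$. Then $\mu\in L_F$. By Proposition 2.2, $L_F$ is a rational subspace of dimension at most $\dim D$.

There are countably many rational subspaces. An irreducible complex variety is not a countable union of proper subvarieties. Hence $D$ lies in one of the spaces $L_F$, and equals it by dimension.

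The linear space $D$ is stable under permutations of rows and of columns. As a representation of $S_p\times S_q$, the space $E$ is the tensor product of the two standard representations, so it is irreducible. Therefore $D=E$. ∎

*Proof of Theorem 1.3.* The stated value is an upper bound, since each $T_{P_j}$ contains $A$. It remains to show that the sum of the spaces $T_{P_j}/A$ is direct when $\dim Y<pq$.

Work at a general point of $\Lambda$. Choose local coordinates $x_j\in\mathbb C^{d(r_j)}$ on the normalized part of $X_{r_j}$. Let $J_j$ be the Jacobian of $\log P_j$, and let $H_j$ be the Hessian of $\langle\mu,\log P_j\rangle$. Differentiating the critical equations $J_j^\top\mu=0$ along $\Lambda$ gives
$$J_j^\top\dot\mu=-H_j\dot x_j\qquad(j=1,\dots,m).$$

Each map $J_j^\top:E\to\mathbb C^{d(r_j)}$ is onto. By Proposition 2.3, $\dot\mu$ ranges over $E$. Hence each $H_j$ is invertible. The vectors $\dot x_1,\dots,\dot x_m$ can be chosen freely, because $\Lambda$ is a bundle over $\mathcal U$. Thus $\dot\mu\mapsto(J_j^\top\dot\mu)_j$ is onto. Dually, the sum of the $T_{P_j}/A$ is direct. ∎

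Corollary 1.4 follows by setting $\dim Y=pq$.

**Example 2.4.** A product of two rank-$r$ matrices and a single matrix of rank $2r$ both use $2r(p+q)$ weights. Under (2), the dimension of the first model minus that of the second is $2r^2-(p+q-1)$. So the product is the larger model, by dimension, exactly when $2r^2\ge p+q$.

Let $\mathcal N_r$ be the variety of pairs $(P,Q)$ with $P\in X_r$, $P^\top Q=0$ and $PQ^\top=0$.

**Corollary 2.5.** Let $\mu\in E$ be generic and let $1\le r<\min(p,q)$.

(a) The normalized critical points of rank $r$ form a nonempty finite set. They are algebraic over $\mathbb C(\mu)$ and conjugate over it.

(b) For each of them, a generic rescaling of $P$ makes $(P,\mu/P)$ a generic point of $\mathcal N_r$. In particular, up to rescaling, $P$ and $\mu/P$ are generic matrices of ranks $r$ and $\min(p,q)-r$.

There are no critical points of rank $\min(p,q)$.

*Proof.* The part of $\mathcal N_r$ with $P$ normalized is irreducible, of dimension $d(r)+(p-r)(q-r)=N$. Its map $(P,Q)\mapsto P\circ Q$ to $E$ is dominant, by Proposition 2.3 with $m=1$. So the map is generically finite, and every point over $\mu$ is generic.

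The closure of $\mathcal N_r$ is stable under $(P,Q)\mapsto(gPh,g^{-\top}Qh^{-\top})$ for invertible $g,h$. This gives the last claim in (b). If $P$ has rank $\min(p,q)$, then (3) forces $Q=0$. ∎

## 3 The geometry of one row

Suppose $P$ has row space $R$ and satisfies (3). Then each row of $\mu$ factors as $\rho\circ\sigma$, with $\rho\in R$ and $\sigma\in R^\perp$. We study these factorizations first, and then the rows of the product $M$.

Let $k_0\supset\mathbb C$ be algebraically closed, and let $R\subset k_0^q$ have dimension $r$, with $2\le r\le q-2$. We assume that $R$ is *generic up to scaling*: some rescaling $t\circ R$ of its coordinates is a generic point of the Grassmannian. All statements below respect rescaling, so in proofs we may take $R$ generic.

Such an $R$ is *uniform*, meaning that all its Plücker coordinates are nonzero. A nonzero vector in $R$ then has at most $r-1$ zeros. For each set $I$ of $r-1$ coordinates there is a vector $\rho_I\in R$, unique up to scale, that vanishes exactly on $I$. These vectors span $R$. The space $R^\perp$ is also uniform.

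### 3.1 Critical points on a linear space

For a vector $u$, write $R_u=\{x\in R:u\circ x\in R\}$. Its dimension is $2r-\dim(R+u\circ R)$.

**Proposition 3.1.**

(a) If $2r\le q$ and $u=\rho'/\rho$ for general $\rho,\rho'\in R$, then $R_u$ is spanned by $\rho$.

(b) If $2r<q$ and $u=\sigma'/\sigma$ for general $\sigma,\sigma'\in R^\perp$, then $R_u=0$.

*Proof.* These are open conditions on the irreducible varieties of triples $(R,\rho,\rho')$ and $(R,\sigma,\sigma')$. So one example of each suffices. Let $u$ have distinct entries.

For (a), take $\rho=\mathbf 1$, $\rho'=u$ and $R=\operatorname{span}(\mathbf 1,u,u^3,\dots,u^{2r-3})$. Then $R+u\circ R$ consists of the polynomials in $u$ of degree at most $2r-2$.

For (b), take $R=\operatorname{span}(\mathbf 1,u^2,\dots,u^{2r-2})$. Then $R+u\circ R$ consists of those of degree at most $2r-1$.

In both cases the degree is at most $q-2$, so $R+u\circ R$ contains no coordinate vector. Hence some $\sigma\perp R+u\circ R$ has no zero entry. In (b), use this $\sigma$ and $\sigma'=u\circ\sigma$. ∎

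Let $H=\mathbf 1^\perp$. Nonzero vectors $\rho\in R$ and $\sigma\in R^\perp$ have at most $q-2$ zeros between them. Thus
$$\mathbb P(R)\times\mathbb P(R^\perp)\to\mathbb P(H),\qquad(\rho,\sigma)\mapsto\rho\circ\sigma \tag{4}$$
is a morphism between varieties of dimension $q-2$. It is defined by the ample bundle $\mathcal O(1,1)$, so it is finite of degree $\binom{q-2}{r-1}$.

Let $\nu\in H$ be generic over $k_0$. Let $k$ be the algebraic closure of $k_0(\nu)$, and let $G=\operatorname{Gal}(k/k_0(\nu))$. The group $G$ acts on
$$\Omega(R)=\{\rho\in(k^*)^q:\ \rho_1=1,\ \rho\in R,\ \nu/\rho\in R^\perp\},$$
where scalars are extended to $k$. This set has $\binom{q-2}{r-1}\ge q-2$ elements.

A vector over $k$ is *unramified along* an irreducible hypersurface $D\subset H$ if all inertia subgroups of $G$ over $D$ fix it. We say that $\Omega(R)$ *ramifies along* $D$ if one of its elements is not unramified there.

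**Proposition 3.2.** Let $2r\le q$.

(a) The action of $G$ on $\Omega(R)$ is doubly transitive.

(b) Among irreducible hypersurfaces other than coordinate hyperplanes, there is exactly one, $D_R$, along which $\Omega(R)$ ramifies.

(c) The vectors orthogonal to general tangent spaces of $D_R$ have closure
$$V_R=\overline{\{\rho'/\rho:\ \rho,\rho'\in R\}},$$
which has dimension $2r-1$.

*Proof.* Let $\mathcal T$ be the variety of tuples $(R,\rho,\sigma,u)$, with $R$ varying in the Grassmannian, such that $\rho$ and $\sigma$ have no zero entry, $u$ is not constant, and
$$\rho,\ u\circ\rho\in R,\qquad\sigma,\ u\circ\sigma\in R^\perp .$$
A triple $(\rho,\sigma,u)$ occurs exactly when $\rho\circ\sigma$ is orthogonal to $\mathbf 1,u,u^2$. The possible $R$ then form a Grassmannian $\operatorname{Gr}(r-2,q-4)$.

The triples in which $u$ takes at least three values form an irreducible set of dimension $3q-3$. The others have dimension at most $2q<3q-3$. So $\mathcal T$ has a unique component of largest dimension, and this dimension is
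$$3q-3+(r-2)(q-r-2)=r(q-r)+q+1.$$

The open condition $\dim R_u=1$ holds somewhere on this component, by the example for Proposition 3.1(a). Hence its failure locus has dimension at most $q$ in the fiber $\mathcal T_R$ over a generic $R$.

For any $R$, the locus where the condition holds is open in a vector bundle of rank $q-2r+1$ over an open set of pairs $(\rho,u\circ\rho)\in R^2$. It is therefore empty or irreducible of dimension $q+1$. By the dimension of $\mathcal T$, it is nonempty for generic $R$. Thus $\mathcal T_R$ has one *main* component of dimension $q+1$, and all others are smaller.

(a) Two non-proportional critical vectors $\rho,\tilde\rho$ for the same $\nu$ correspond to the point $(\rho,\ \nu/\tilde\rho,\ \tilde\rho/\rho)$ of $\mathcal T_R$. Each $G$-orbit of ordered pairs of distinct elements of $\Omega(R)$ gives a different component, of dimension $(q-1)+2$, where the two extra dimensions are the scales. So there is one orbit.

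(b) Away from coordinate hyperplanes, the differential of (4) kills $(\dot\rho,\dot\sigma)$ when, up to scaling directions, $\dot\rho=u\circ\rho$ and $\dot\sigma=-u\circ\sigma$. Hence the ramification locus in the smooth $(q-1)$-dimensional variety
$$\{(\rho,\sigma)\in R\times R^\perp:\ \text{no zero entries},\ \rho_1=1\}$$
is the image of $\mathcal T_R$.

This locus is nonempty and is cut out by a Jacobian determinant, so it has pure dimension $q-2$. On each component of $\mathcal T_R$ the fibers have dimension at least three, from the scale of $\rho$ and the substitutions $u\mapsto\alpha u+\beta\mathbf 1$. Only the main component has an image large enough. So the ramification locus is irreducible. Its image under the finite map is dense in a hypersurface $D_R$.

(c) The image of the differential is $\sigma\circ R+\rho\circ R^\perp$, and $u$ is orthogonal to it. At a general point of the main component, the tangent space of $D_R$ is therefore $H\cap u^\perp$. These $u$ are dense in $V_R$. Proposition 3.1(a) gives $\dim V_R=2r-1$. ∎

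The map (4) is symmetric in $R$ and $R^\perp$. So (b) also holds when $2r>q$, with $D_R=D_{R^\perp}$.

The next result shows that $D_R$ remembers $R$. The two spaces in it need not be jointly generic.

**Proposition 3.3.** Let $R$ and $\tilde R$ each be generic up to scaling, with dimensions $r,\tilde r\in[2,q-2]$. Assume $2r<q$ and $\tilde r\ne q-r$. If $D_R=D_{\tilde R}$, then $\tilde R=t\circ R$ for some $t\in(k_0^*)^q$.

*Proof.* Proposition 3.2(c) gives $\min(\tilde r,q-\tilde r)=r$. Hence $\tilde r=r$ and $V_R=V_{\tilde R}$. For general $(\rho,\rho')\in R^2$, the linear system
$$\rho\circ\tilde\rho'=\rho'\circ\tilde\rho$$
therefore has a nonzero solution $(\tilde\rho,\tilde\rho')\in\tilde R^2$. This is a closed condition, so it holds for all $(\rho,\rho')$.

Apply it to $(\rho_I,\rho_J)$, for disjoint sets $I,J$ of size $r-1$. The solution must be $(c\tilde\rho_I,c'\tilde\rho_J)$. Put $t_I=\tilde\rho_I/\rho_I$, which is defined and nonzero off $I$. Then $ct_I=c't_J$ off $I\cup J$, and $c,c'\ne0$.

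Fix coordinates $a\ne b$. The ratio $t_I(a)/t_I(b)$ thus agrees for disjoint $(r-1)$-subsets of $[q]\setminus\{a,b\}$. The disjointness graph on these subsets, a Kneser graph, is connected because $q-2>2(r-1)$. So the ratio is a number $\tau_{ab}$ independent of $I$.

Choosing $I$ to avoid three given coordinates shows that $\tau_{ab}\tau_{bc}=\tau_{ac}$. Hence $\tau_{ab}=t_a/t_b$ for some $t$. Each $\tilde\rho_I$ is then proportional to $t\circ\rho_I$. ∎

**Proposition 3.4.** Let $2r\le q$ and $n\in\mathbb Z^{\Omega(R)}$. If the entrywise product $\prod_{\rho\in\Omega(R)}\rho^{n_\rho}$ is unramified along $D_R$, then all $n_\rho$ are equal.

*Proof.* We first exclude a nonzero integer vector $b$ with $\sum b_\rho=0$ and $\prod\rho^{b_\rho}=\mathbf 1$. The rational span of such vectors is $G$-stable. The sum-zero part of a doubly transitive permutation representation is irreducible. So if one such $b$ exists, then $t=\tilde\rho/\rho$ has roots of unity as entries, for distinct $\rho,\tilde\rho\in\Omega(R)$.

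The point $[\rho]$ is generic in $\mathbb P(R)$ over $k_0$, so $t\circ R=R$. Then $t\circ\rho_I$ is proportional to $\rho_I$ for every $I$. Hence $t$ is constant, and $t_1=1$ gives $\rho=\tilde\rho$, a contradiction.

Let $G_0$ be the normal subgroup generated by the inertia groups over $D_R$. For $\gamma\in G_0$, the vector $b=n-\gamma n$ has sum zero and satisfies $\prod\rho^{b_\rho}=\mathbf 1$. So $n$ is $G_0$-invariant. A normal subgroup of a doubly transitive group acts either trivially or transitively. By Proposition 3.2(b), $G_0$ acts transitively. ∎

### 3.2 Products of linear spaces

**Proposition 3.5.** Let $R_1,\dots,R_m$ be jointly generic, up to scaling each one. Suppose their dimensions $r_j\ge2$ satisfy $\sum_j(r_j-1)=q-2$. Then
$$\psi:\prod_j\mathbb P(R_j)\to\mathbb P^{q-1},\qquad(x_1,\dots,x_m)\mapsto x_1\circ\cdots\circ x_m$$
is finite and birational onto its image $Z$.

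Suppose a second such tuple $(R_j')$, with map $\psi'$, has the same image. After reordering, there are $t_j\in(k_0^*)^q$ with $R_j'=t_j\circ R_j$ and $\psi'((t_j\circ x_j)_j)=\psi((x_j)_j)$.

*Proof.* The product has at most $q-2$ zeros. So $\psi$ is a morphism defined by an ample bundle, and it is finite.

Partition $[q-2]$ into sets $I_j$ of size $r_j-1$, and let $x$ be the point with $x_j=\rho_{I_j}\in R_j$. Every preimage of $\psi(x)$ comes from such an ordered partition. The ratio of the last two coordinates of $\psi(x)$ is, up to sign,
$$\prod_j\frac{[I_j\cup\{q-1\}]_{R_j}}{[I_j\cup\{q\}]_{R_j}},$$
where brackets denote Plücker coordinates. Different partitions give different rational functions, by unique factorization. Hence $x$ is the only preimage.

The first $q-2$ coordinates of $\psi$ are local coordinates at $x$, so this fiber is reduced. A finite map with a reduced one-point fiber is birational onto its image.

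Thus $\psi$ and $\psi'$ are both normalizations of $Z$, and they differ by an isomorphism. An isomorphism between products of projective spaces permutes the factors and is linear on each. It also matches the preimages of each coordinate hyperplane. So the linear map $R_j\to R_j'$ multiplies each coordinate by a nonzero scalar. ∎

## 4 Recovery of the experts

Two decompositions of the same matrix give a multiplicative relation among critical points of one likelihood function. We use Section 3 to show that this relation is trivial.

### 4.1 Aligning rows

A critical point of small rank is determined by its row space, even when that space is known only up to scaling.

**Proposition 4.1.** Consider matrices with $p'\ge q-1$ rows and $q$ columns, and let $4\le2r<q$. Let $P$ and $\tilde P$ be critical for the same generic $\mu$, where $P$ has rank $r$ and row space $R$. Suppose that, for some $t$ with no zero entry, the rows of $\tilde P$ lie in $t\circ R$ and the rows of $\mu/\tilde P$ lie in $(t\circ R)^\perp$. Then $\tilde P$ is a rescaling of $P$.

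*Proof.* Rescale $\tilde P$ so that $t=\mathbf 1$. Put $Q=\mu/P$ and $\tilde Q=\mu/\tilde P$. After a common rescaling of $P$ and $\tilde P$, the pair $(P,Q)$ is generic in $\mathcal N_r$.

In this proof, $\rho_i,\sigma_i,\tilde\rho_i,\tilde\sigma_i,\mu_i$ denote the $i$-th rows of $P,Q,\tilde P,\tilde Q,\mu$. Scale each $\tilde\rho_i$ to have first entry one. Since (4) is finite, $\tilde\rho_i$ and $\tilde\sigma_i$ are algebraic over the field $\mathbb C(R,\mu_i)$.

Fix $i\ne h$. The other $p'-2\ge r$ rows of $P$ span $R$. So, given $P$, the pair $(\sigma_i,\sigma_h)$ can be prescribed freely in $(R^\perp)^2$. Hence $(R,\rho_i,\rho_h,\sigma_i,\sigma_h)$ is generic subject to $\rho_i,\rho_h\in R$ and $\sigma_i,\sigma_h\in R^\perp$.

The action $(P,Q)\mapsto(gP,g^{-\top}Q)$ gives a derivation $\partial$ of $\mathbb C(P,Q)$ with
$$\partial\rho_i=\rho_h,\qquad\partial\sigma_h=-\sigma_i,$$
which kills all other rows. Extend it to the algebraic closure. It kills $\mathbb C(R,\mu_l)$ for $l\ne i,h$, hence also $\tilde\rho_l$ and $\tilde\sigma_l$. Differentiating $\sum_l\tilde\rho_l\otimes\tilde\sigma_l=0$ shows that
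$$\partial(\tilde\rho_i\otimes\tilde\sigma_i)\in(\tilde\rho_i\otimes R^\perp+R\otimes\tilde\sigma_i)\cap(\tilde\rho_h\otimes R^\perp+R\otimes\tilde\sigma_h). \tag{5}$$
The diagonal of the left side is $\partial\mu_i=\rho_h\circ\sigma_i$. By Corollary 2.5, $\tilde Q$ is generic up to rescaling, of rank at least $q-1-r\ge2$. So $\tilde\sigma_i$ and $\tilde\sigma_h$ are independent.

*Case 1: $\tilde P$ has rank one.* Then $q-r\ge\operatorname{rank}\tilde Q=\min(p',q)-1$, which forces $r=2$ and $p'=q-1$. All rows of $\tilde P$ equal one vector $\tilde\rho$, and the intersection in (5) is $\tilde\rho\otimes R^\perp$.

Thus $\rho_h\circ\sigma_i\in\tilde\rho\circ R^\perp$ for all $h\ne i$. So the row space of $Q$ is orthogonal to the three-dimensional space $\operatorname{span}(R\circ R)/\tilde\rho$. That row space has dimension $q-3$, so it is determined by $R$ and the point $[\tilde\rho]$ of the line $\mathbb P(R)$. But it is a generic hyperplane in $R^\perp$, which depends on $q-3\ge2$ parameters. This case cannot occur.

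*Case 2: $\tilde P$ has rank at least two.* Then $\tilde\rho_i$ and $\tilde\rho_h$ are independent, by Corollary 2.5. The intersection in (5) is spanned by $\tilde\rho_h\otimes\tilde\sigma_i$ and $\tilde\rho_i\otimes\tilde\sigma_h$. Put
$$\alpha=\rho_h\circ\sigma_i,\qquad\beta=\rho_i\circ\sigma_h,$$
and define $\tilde\alpha,\tilde\beta$ likewise. We have shown that $\alpha\in\operatorname{span}(\tilde\alpha,\tilde\beta)$. Exchanging $i$ and $h$ gives the same for $\beta$.

The vector $\alpha/\beta$ has distinct entries, because $\rho_h$ is generic in $R$. So $\alpha^2,\alpha\circ\beta,\beta^2$ are independent, and $\tilde\alpha,\tilde\beta$ are linear combinations of $\alpha,\beta$. Moreover,
$$\tilde\alpha\circ\tilde\beta=\mu_i\circ\mu_h=\alpha\circ\beta .$$
Unique factorization of binary quadratic forms shows that $\tilde\alpha$ is proportional to $\alpha$ or to $\beta$.

Divide by $\mu_i$. We find that $\tilde\rho_h/\tilde\rho_i$ is proportional to $u=\rho_h/\rho_i$ or to $u=\sigma_h/\sigma_i$. Either way $\tilde\rho_i\in R_u$. Proposition 3.1 excludes the second option. In the first, it shows that $\tilde\rho_i$ is proportional to $\rho_i$. This holds for every $i$. ∎

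### 4.2 A rank-one perturbation

Assume $p\ge q$. Let $\mu'$ be a generic $(p-1)\times q$ matrix with zero row and column sums. Let $k_0$ be the algebraic closure of $\mathbb C(\mu')$, and take $\nu$ and $k$ as in Section 3. Define
$$\mu=\begin{pmatrix}\mu'\\0\end{pmatrix}+\varepsilon\,(e_p-e_1)\nu^\top. \tag{6}$$
This is a generic point of $E$. Its entries lie in the algebraically closed field $\mathbb K$ of Puiseux series in $\varepsilon$ over $k$. Limits refer to $\varepsilon\to0$.

Write $P^\flat$ for the first $p-1$ rows of $P$. For a complex vector $\lambda\in H$, let $\partial_\lambda$ be the derivation of $k$ over $k_0$ with $\partial_\lambda\nu=\lambda$.

**Proposition 4.2.** Let $P$ be a normalized critical point for (6), of rank $r\in[2,q-2]$. Let $\rho$ be its last row, and let $\bar\rho\in(k^*)^q$ list the leading coefficients of the entries of $\rho$. Then $P^\flat$ has a limit $P_0$ with entries in $k_0^*$. Put $Q_0=\mu'/P_0$. There are two cases.

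(i) *Singular case:* $P_0^\top Q_0\ne0$. Then $\partial_{e_a-e_b}\bar\rho=0$ for some $a\ne b$.

(ii) *Regular case:* $P_0^\top Q_0=0$. Then $P_0$ is critical for $\mu'$. The limit $R_0$ of the row space of $P$ is defined over $k_0$ and is generic up to scaling. It contains the rows of $P_0$ and is orthogonal to those of $Q_0$. Finally, $\rho\to\bar\rho$ and $\bar\rho\in\Omega(R_0)$.

*Proof.* For every derivation $\partial$ of $\mathbb K$ over $\mathbb C$, the matrix $\partial P$ is tangent to $X_r$. Hence $\langle\mu,\partial\log P\rangle=0$. For commuting derivations, it follows that
$$\langle\partial_1\mu,\partial_2\log P\rangle=\langle\partial_2\mu,\partial_1\log P\rangle. \tag{7}$$
Derivations of $k$ act on $\mathbb K$ coefficientwise. For such a derivation, $\partial\log x$ tends to $\partial\log$ of the leading coefficient of $x$.

First take $\partial=\varepsilon\,d/d\varepsilon$. The limit of $\langle\mu,\partial\log P\rangle=0$ is $\langle\mu',\operatorname{val}P^\flat\rangle=0$, where $\operatorname{val}$ is the order in $\varepsilon$. Since $\mu'$ is generic, the rational matrix $\operatorname{val}P^\flat$ has the form $x\mathbf 1^\top+\mathbf 1y^\top$. Its first row and column vanish, so it is zero. Thus $P_0$ exists and has no zero entry.

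Next apply (7) to $\partial_\lambda$ and to a derivative in any constant direction of $\mu'$. As $\partial_\lambda\mu\to0$, we find that $\partial_\lambda\log P_0$ has the form $x\mathbf 1^\top+\mathbf 1y^\top$. It vanishes by normalization. This holds for all $\lambda$, so $P_0$ has entries in $k_0$.

Applying (7) to $\partial_\lambda$ and $\partial_{\lambda'}$, and dividing by $\varepsilon$, gives in the limit
$$\langle\lambda,\partial_{\lambda'}\log\bar\rho\rangle=\langle\lambda',\partial_\lambda\log\bar\rho\rangle. \tag{8}$$
Let $Q=\mu/P$ have last row $\sigma$. Then $Q^\flat\to Q_0$, and (3) gives
$$\rho\sigma^\top\to-P_0^\top Q_0,\qquad Q^\flat\rho=0.$$

(i) Let $x\in k_0^q$ be a nonzero column of $-P_0^\top Q_0$. It is the limit of a multiple of $\rho$, so $Q_0x=0$. Since $Q_0$ has no zero entry, $x$ has at least two nonzero entries $x_a,x_b$. Then $\bar\rho_a/\bar\rho_b=x_a/x_b\in k_0$.

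For $\lambda=e_a-e_b$, the left side of (8) therefore vanishes for all $\lambda'\in H$. So $\partial_\lambda\log\bar\rho$ is a multiple of $\mathbf 1$. It is zero because $\bar\rho_1=1$.

(ii) The rows of $P_0$ lie in $R_0$ and those of $Q_0$ lie in $R_0^\perp$. So $P_0$ is critical for $\mu'$, of some rank $s\le r$. Corollary 2.5 gives
$$\min(p-1,q)-s=\operatorname{rank}Q_0\le q-r.$$
Since $p\ge q$, either $s=r$, or $s=r-1$ and $\operatorname{rank}Q_0=q-r$. Accordingly, $R_0$ is the row space of $P_0$ or the kernel of $Q_0$. In both cases it is defined over $k_0$, and Corollary 2.5 shows that it is generic up to scaling.

Multiply $\rho$ and $\sigma$ by powers of $\varepsilon$ so that they have nonzero limits. These limits lie in $R_0$ and $R_0^\perp$, so their entrywise product is nonzero. Since $\rho\circ\sigma=\varepsilon\nu$, that product is $\nu$. All entries of $\rho$ thus have the same order, which is zero because $\rho_1=1$. Hence $\rho\to\bar\rho\in\Omega(R_0)$. ∎

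**Proposition 4.3.** Let $P_0$ be a normalized critical point for $\mu'$, of rank $r\in[2,q-2]$ and with row space $R$. For each $\bar\rho\in\Omega(R)$, exactly one normalized critical point of rank $r$ for (6) tends to $\binom{P_0}{\bar\rho^\top}$.

*Proof.* Consider tuples $(P,Q^\flat,\tau,\varepsilon)$ of the following kind. The matrix $P\in X_r$ is normalized, with last row $\rho$, and $P^\flat$ has rank $r$. The vector $\tau$ and the rows of $Q^\flat$ are orthogonal to the row space of $P$. Finally,
$$(P^\flat)^\top Q^\flat+\varepsilon\rho\tau^\top=0.$$
These tuples form a vector bundle of rank $(p-r)(q-r)$ over the pairs $(P,\varepsilon)$. It is smooth of dimension $N+1$. Map it to the $(N+1)$-dimensional space of triples $(\mu',\nu,\varepsilon)$ by
$$\nu=\rho\circ\tau,\qquad\mu'=P^\flat\circ Q^\flat+\varepsilon e_1\nu^\top .$$
For $\varepsilon\ne0$, the equations of a fiber are the critical equations (3) for (6).

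On $\varepsilon=0$, we get a map between smooth varieties of dimension $N$. The pair $(P_0,\bar\rho)$ gives a point over the generic point $(\mu',\nu)$. By generic smoothness, this restricted map is étale there. The full map preserves $\varepsilon$, so it is étale there too. Hensel's lemma gives a unique lift over each ring $k[[\varepsilon^{1/l}]]$. ∎

### 4.3 Below the threshold

**Proposition 4.4.** Let $p\ge q$, let all $r_j\ge2$, and assume $\sum_j(r_j-1)\le q-3$. Let $P_1,\dots,P_m$ and $P_1',\dots,P_m'$ be two lists of normalized critical points for a generic $\mu$. Assume that neither list has a repetition and that $\operatorname{rank}P_j=\operatorname{rank}P_j'=r_j$. If the two lists have the same Hadamard product, then they agree up to order.

*Proof.* Cancel common matrices, and suppose that some remain. The remaining lists are disjoint and have the same ranks and the same product. So they have length $m\ge2$. Let $P_1$ have the smallest rank, $r$. The hypothesis gives $r+r_j<q$ for all $j$, including $j=1$.

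Embed the algebraic closure of $\mathbb C(\mu)$ in $\mathbb K$ so that $\mu$ becomes (6). Critical points of rank $r$ are conjugate, by Corollary 2.5. Using Proposition 4.3, we can therefore choose the embedding so that $P_1$ is regular and its limit $P_0$ has rank $r$. Let $R$ be the row space of $P_0$.

Call a matrix in either list *aligned* if it has rank $r$ and is regular with the same limit $P_0$. We claim that $\bar\rho$ is unramified along $D_R$ for every matrix that is not aligned.

*Singular matrices.* By Proposition 4.2(i), $\bar\rho$ is algebraic over the function field of $H/\operatorname{span}(e_a-e_b)$, for some $a\ne b$. A general normal vector $u\in V_R$ of $D_R$ has $u_a\ne u_b$. So $D_R$ dominates this quotient. Every valuation over $D_R$ is then trivial on the algebraic closure of its function field. That algebraic closure embeds in the residue field, so inertia fixes it.

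*Regular matrices.* Let $\tilde P_0$ and $\tilde R$ be the limits from Proposition 4.2(ii), so that $\bar\rho\in\Omega(\tilde R)$. If $\bar\rho$ is ramified along $D_R$, then $D_{\tilde R}=D_R$ by Proposition 3.2(b). As $\dim\tilde R<q-r$, Proposition 3.3 gives $\tilde R=t\circ R$. Proposition 4.1, with $p'=p-1$, now gives $\tilde P_0=P_0$, since both are normalized. So the matrix is aligned. This proves the claim.

Take leading coefficients in the last row of $P_1\circ\cdots\circ P_m=P_1'\circ\cdots\circ P_m'$. Move the aligned terms to one side. By the claim,
$$\prod_{\rho\in\Omega(R)}\rho^{n_\rho}\quad\text{is unramified along }D_R,$$
where $n_\rho$ counts the aligned matrices with $\bar\rho=\rho$, positively in the first list and negatively in the second.

By Proposition 4.3, distinct aligned matrices have distinct $\bar\rho$. Hence $n_\rho=1$ at the vector belonging to $P_1$. Proposition 3.4 then gives $n_\rho=1$ for all $\rho$. So the first list has at least $|\Omega(R)|\ge q-2$ elements. This contradicts $m\le\sum_j(r_j-1)\le q-3$. ∎

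*Proof of Theorem 1.5, sufficiency.* Transposing if necessary, assume $p\ge q$. Put $S=\sum_j(r_j-1)$. Since $d(r)\ge(r-1)(p-1)$, condition (2) implies $S\le q-2$.

Uniqueness is a constructible property that is invariant under rescaling. So it suffices to treat a generic normalized tuple $\mathbf P$. Let $\mathbf P'$ be another normalized decomposition of its product $M$.

By Theorem 1.3, $M$ has transcendence degree $\sum_jd(r_j)$. This is the dimension of the space of normalized tuples, so $\mathbf P'$ is generic too. In particular, $P_j'$ has rank $r_j$ and neither tuple has a repetition. By generic smoothness, $W(\mathbf P)=W(\mathbf P')$, since both equal the logarithmic tangent space of $Y$ at $M$.

*The case $S\le q-3$.* Choose $\mu\in W(\mathbf P)^\perp$ generic over the coordinates of both tuples. By Proposition 2.3, $\mu$ is generic in $E$. All $P_j$ and $P_j'$ are critical for $\mu$, and Proposition 4.4 applies.

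*The case $S=q-2$.* Deleting the last row lowers $\sum_jd(r_j)$ by $q-2$ and lowers $N$ by $q-1$. So the weak form of inequality (2) holds for $p-1$ rows. By Theorem 1.3, the normalized product map for $p-1$ rows is generically finite onto its image. Hence the first $p-1$ rows of the $P_j'$ are defined over the algebraic closure $F$ of $\mathbb C(P_1^\flat,\dots,P_m^\flat)$.

The row spaces $R_j$ and $R_j'$ are therefore defined over $F$. So are the varieties $Z$ and $Z'$ of Proposition 3.5. The last row of $M$ is a generic point of $Z$ over $F$, and it lies in $Z'$. The dimensions agree, so $Z=Z'$.

Before normalization, every row of $M$ is a generic point of $Z$ over the field of the $R_j$. So every row has a single preimage under $\psi$. By Proposition 3.5, after reordering, each row of $P_j'$ is proportional to $t_j$ times the corresponding row of $P_j$. Thus $P_j'$ is a rescaling of $P_j$. ∎

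**Example 4.5.** Let $p=q=8$ and $r_1=r_2=3$. Then $N=49$ and $d(3)=24$, so $Y$ is a hypersurface in the space of $8\times8$ matrices. Its general point has a unique decomposition. Deleting one row leaves $44$ parameters and $N=42$, so the remaining rows have a two-dimensional family of decompositions.

### 4.4 At and above the threshold

*Proof of Theorem 1.5, necessity.* If $\sum_jd(r_j)>N$, the normalized product map has general fibers of positive dimension.

Suppose that $\sum_jd(r_j)=N$, with $p\ge q$. As before, $\sum_j(r_j-1)\le q-1$. In particular, all $r_j<q$. We will find two decompositions of a matrix with two zero entries, and then perturb it.

Let $\mathcal P$ parametrize uniform spaces $R_1,\dots,R_m$, together with $p$ points of each $\mathbb P(R_j)$. These points are the rows of $P_j$ up to scale, and they may have zero entries. To remove the column rescalings, require that each $R_j$ with $j\ge2$ is the row space of a matrix $(I\mid B_j)$ with $B_j$ normalized. Every uniform space has exactly one rescaling of this form.

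The variety $\mathcal P$ is smooth and irreducible, of dimension $\sum_jd(r_j)+q-1=p(q-1)$. Permutations of factors of equal rank, followed by rescaling, act on it as a finite group. Multiplying rows gives a morphism
$$\Psi:\mathcal P\to(\mathbb P^{q-1})^p,$$
because each product has at most $q-1$ zeros. It is dominant by Theorem 1.3.

Call a point *good* if $\Psi$ is étale there. Permuting columns and then rescaling preserves goodness. At a good point no entry vanishes in two factors, since otherwise that entry of the product would have zero differential.

Fix the spaces $R_j$ of a good point. The corresponding fiber $\prod_j\mathbb P(R_j)^p$ has trivial normal bundle in $\mathcal P$. On this fiber, the Jacobian determinant of $\Psi$ is a nonzero section of the canonical bundle tensored with the pullback of the anticanonical bundle of $(\mathbb P^{q-1})^p$. So it is a multihomogeneous form, of degree $q-r_j\le q-2$ in each row of $P_j$.

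The $q$ coordinate hyperplanes of $\mathbb P(R_j)$ are distinct. For any one row, the form can therefore vanish identically on at most $q-2$ of them. Apply this to the first row of $P_1$. After permuting columns, the form stays nonzero on $(P_1)_{11}=0$.

Now fix $j\in\{1,2\}$ and apply the same bound to the second row of $P_j$, using the $q-1$ columns other than the first. After permuting those columns, we find a good point on
$$\mathcal P_j=\{(P_1)_{11}=0,\ (P_j)_{22}=0\}.$$

Each $\mathcal P_j$ has codimension two and contains a good point. So it dominates the irreducible variety $\{M_{11}=M_{22}=0\}$. A general matrix in this variety thus has a good preimage in $\mathcal P_1$ and one in $\mathcal P_2$. In the first, the two zeros belong to the same factor. In the second, they belong to different factors. Hence the two preimages lie in different orbits of the finite group.

By the inverse function theorem, all nearby matrices also have two preimages in different orbits. For a general such matrix, every preimage has $R_j$ equal to the row space of $P_j$. So the two preimages give decompositions that are not related as in Remark 1.1. Non-uniqueness is constructible and holds on a nonempty Euclidean open set. It therefore holds for a general matrix. ∎

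## 5 Outlook

Counting parameters gives both the dimension of a product of low-rank experts and its threshold for identifiability. Our results concern general factors and an exactly known product. They give no efficient algorithm and no bound on sensitivity to noise.

**Problem 5.1.** For which ranks can the factors be recovered in polynomial time? How many samples from the distribution $M$ are needed?

When equality holds in (2), the additional decompositions that we construct are complex.

**Problem 5.2.** In the case of equality, find the typical numbers of real and of positive decompositions.

The proof of Proposition 2.3 shows that $D$ is a rational linear space for any product of irreducible algebraic experts. The matrix structure enters through the irreducibility of $E$, which fails for tensors with three or more modes. It would be interesting to know what replaces it for products of Tucker or tensor-train experts.
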